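# Sharp Thresholds for Zero-Shot Generalization over Distinct Attribute Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph models can be made invariant to the way node attributes are encoded and ordered, but invariance does not say whether a model will predict well on a new graph from a new attribute domain. In this paper, we determine when such zero-shot prediction is possible. We study link prediction in sparse $n$-node graphs whose edges depend in an arbitrary way on $k$ ordered attributes, which the test domain re-encodes monotonically and hides among irrelevant ones. The deciding quantity is the number $m$ of levels at which each attribute must be read, and it has three thresholds. Once $m\gg\sqrt n$, there are dependencies on which every fixed-depth GNN with rank and dependency features, including STAGE, is no better than a constant. Our semidefinite program, RECAL, has vanishing error for every dependency up to $m=n^{1/2+1/(3k)-\delta}$. This exponent is sharp in the low-degree sense: just above it, polynomials of degree $n^{\Omega(1)}$ can fail completely. With unlimited computation, and attribute densities bounded above and below, zero-shot generalization is possible if and only if $o(n)$ levels suffice.

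## 1. Introduction

A graph model generalizes zero-shot if it stays accurate, without retraining, on graphs whose attributes it has never seen. The hope is that dependencies transfer even when values do not. A model that has learned how income relates to price should be able to use a similar relation between height and clothing size.

Shen et al. (2025) built STAGE on this idea. STAGE replaces attribute values by empirical marginal and conditional probabilities and passes these to a GNN. They prove that it is invariant to node permutations, attribute permutations and order-preserving changes of values, which together form what they call COGGs. Their theory keeps the number of attributes fixed, and they leave higher-order dependencies open.

Invariance compares a graph with a re-encoded copy of itself. A test graph, however, is a fresh sample. *If the dependencies are exactly the same in the training and test domains, can a model actually use them?*

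The obstacle is that a new domain reveals the rank of a value, while the dependency is governed by its quantile. The two differ by about $n^{-1/2}$. If the edges are sensitive to finer differences than this, the model must recover the scale of each attribute from the test graph itself.

In this paper, we determine how far this can be done. Suppose that edges depend on $k$ attributes per node, each read at $m$ levels, so that $m$ is the size of the vocabulary needed for one attribute. Our results are as follows, where $\delta>0$ is arbitrarily small.

| Models | Vanishing error for every dependency | Failure for some dependency |
|---|---|---|
| Local (a class containing STAGE) | $m=o(\sqrt n)$, with columns aligned | $m/\sqrt n\to\infty$ |
| Efficient | $m\le n^{\frac12+\frac1{3k}-\delta}$, in polynomial time | $m\asymp n^{\frac12+\frac1{3k}+\delta}$, for degree $n^{\Omega(1)}$ |
| Unrestricted | $m=o(n)$ | $m\asymp n$ |

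In the first two rows, failure means doing no better than a constant. The last row comes from a necessary and sufficient condition that applies to each dependency individually.

The positive results in the last two rows are attained by RECAL (**R**ank–**E**dge **CAL**ibration). It is invariant to COGGs, allows all $2k$ relevant attributes of an edge to interact, and accepts test domains with a different number of attributes. For $k=1$ it reaches the exponent $5/6$ in polynomial time. As $k$ grows the exponent falls to $1/2$, so higher-order dependencies leave the statistical threshold unchanged but lower the computational one.

## 2. RECAL

Throughout, $k\ge1$ and $D\ge1$ are fixed, $\lambda=D/n$, and $n$ is large. The letters $c,C$ denote positive constants that depend only on the fixed parameters.

**Definition 2.1 (Mechanism).** A mechanism is a pair $(\mu,W)$, where $\mu$ is a distribution on $[0,1]^k$ with uniform marginals and $W:[0,1]^k\times[0,1]^k\to[0,1]$ is symmetric and measurable. Both may depend on $n$. The nodes have independent quantile vectors $U_1,\dots,U_n\sim\mu$. Given $U$, the edges $A_{uv}$, $u<v$, are independent Bernoulli variables with means $\lambda W_{uv}$, where $W_{uv}=W(U_u,U_v)$.

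**Definition 2.2 (Attribute domain).** A domain with $d\ge k$ attributes consists of an injection $\pi:[k]\to[d]$ and strictly increasing maps $\psi_j:[0,1]\to\mathbb R$. The attribute matrix has entries $X_{v,\pi(j)}=\psi_j(U_{vj})$. The domain fills the other columns in any way that is conditionally independent of $A$ given $U$.

A *model* is a measurable map from $(X,A)$ to scores $(M_{uv})_{u<v}$. Write $\langle F,F'\rangle$ for the average of $F_{uv}F'_{uv}$ over pairs, and $\|F\|^2=\langle F,F\rangle$. The zero-shot risk is

$$\mathrm{Risk}(M)=\sup_{\text{domains with }d\text{ attributes}}\ \mathbb E\,\|M(X,A)-(W_{uv})\|^2 .$$

Up to normalization, this is the excess squared error in predicting a new round of edges among the same nodes.

**Definition 2.3 (Levels and tables).** The *level* of $x\in\mathbb R$ is $\lceil mx\rceil$, clipped to $[m]$. An *$m$-level table* is a symmetric function $f:\mathbb R^k\times\mathbb R^k\to[0,1]$ that depends only on the levels of its $2k$ coordinates. Put $\mathrm{err}(f)=\mathbb E(f(U_1,U_2)-W_{12})^2$, and let $\varepsilon_m$ be its minimum over $m$-level tables.

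**Training.** A table can be learned from one source graph of polynomial size.

**Proposition 2.4.** *Suppose we are given an $N$-node graph from the mechanism, with edge probabilities $(D/N)W_{uv}$, in any domain with $k$ attributes. If $N/m^{2k}\to\infty$, a histogram yields a table $f$ with $\mathbb E\,\mathrm{err}(f)\le\varepsilon_m+o(1)$, up to the order of its attributes.*

That order will not matter. Our upper bounds therefore start from a frozen table $f$. Our lower bounds hold even for models that know $(\mu,W)$ exactly.

**RECAL algorithm.** An *alignment* is an ordered choice of $k$ distinct tie-free columns of $X$. It gives each node a rank vector $R_v\in[n]^k$, and we put $r_v=R_v/(n+1)$. RECAL forms a set of candidate predictions for each alignment. It outputs the projection of $A/\lambda$ onto the convex hull of all candidates.

*Exhaustive RECAL* uses the candidates $F_{uv}=f(\tilde U_u,\tilde U_v)$ with $\tilde U_{vj}=\phi_j(R_{vj})/m$, for all nondecreasing maps $\phi_1,\dots,\phi_k:[n]\to[m]$.

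*Semidefinite RECAL* has an integer parameter $q\ge1$ with $q^{2k}\le n$, and builds its candidates in three steps.

1. *(Groups)* Put rank $i$ in block $\lceil q^2i/n\rceil$. Nodes whose $k$ blocks all agree form a class. Following the order of the first aligned column, cut each class into groups of $w=\lceil n/q^{2k}\rceil$ nodes, the last possibly smaller. Let $a(v)$ be the group of $v$.
2. *(Shifts)* Let $S=\{i/(q\sqrt n):i\in\mathbb Z,\ |i|\le q\lceil\log n\rceil\}^k$. For $u\ne v$, define the $S\times S$ matrix $B_{uv}(s,t)=f(r_u+s,r_v+t)$.
3. *(Relaxation)* Let $Y$ be a matrix with one $S\times S$ block $Y_{aa'}$ for each pair of groups. Require that $Y$ is positive semidefinite and entrywise nonnegative, that each block sums to one, and that each $Y_{aa}$ is diagonal. Every such $Y$ gives the candidate
$$F(Y)_{uv}=\sum_{s,t}Y_{a(u)a(v)}(s,t)\,B_{uv}(s,t).$$

To form the convex hull, give each alignment its own $Y$, whose blocks sum to a weight, with the weights summing to one. The projection is then a semidefinite program of size polynomial in $n$ and $d$. Solving it to additive accuracy $1/n$ suffices for our bounds, and no rounding is needed.

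Both candidate sets use only ranks and treat nodes and columns symmetrically. The projection onto a compact convex set is unique, so both versions are equivariant to node permutations and invariant to the other COGG transformations.

## 3. Statistical and Computational Underpinnings of RECAL

We first characterize when zero-shot generalization is possible (Section 3.1). We then locate the limits of local models (Section 3.2) and of efficient ones (Section 3.3). Complete proofs are in Appendix A.

### 3.1. When Zero-Shot Generalization Is Possible

**Theorem 3.1.** *Let $m\le n$.*

*(a) For every mechanism and every $m$-level table $f$, exhaustive RECAL satisfies*
$$\mathrm{Risk}\le\mathrm{err}(f)+C\sqrt{\frac{m\log(2en/m)+\log d}{n}}.$$

*(b) If $\mu$ has a density between two fixed positive constants, then every model $M$ satisfies*
$$\varepsilon_m\le C\,(n/m)^2\,\big(\mathrm{Risk}(M)+1/n\big).$$

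*Hence, for such $\mu$ and $\log d=o(n)$, some sequence of models has vanishing risk if and only if $\varepsilon_{m_n}\to0$ for some $m_n=o(n)$.*

No smoothness is assumed, and part (b) covers models that use the raw attribute values. Whenever any model generalizes zero-shot, a single invariant procedure does so too.

### 3.2. Limits of STAGE and Other Local Models

Here we take $d=k$. Fix a depth $L$, and let $H_{uv}$ be the graph formed by $u$, $v$ and all edges with an endpoint within distance $L$ of $u$ or $v$. In each attribute, the values at the nodes of $H_{uv}$ cut the line into right-closed intervals. We call products of these intervals *boxes*.

**Definition 3.2 (Local model).** A model is local if $M_{uv}$ is a function of the full rank matrix $R$, the graph $H_{uv}$, and the numbers of edges of the whole graph within each box and between each two boxes.

Every probability that STAGE attaches to an edge of $H_{uv}$ (Shen et al., 2025, Section 2) is determined by $R$ and these counts. So STAGE with a fixed number of message-passing layers is local, at any width. So are its analogues that use joint probabilities of more than two attributes.

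Let $\sigma(t)=(-1)^{\lceil mt\rceil}$. The *stripe mechanism* has uniform $\mu$ and $W(x,y)=\frac12+\frac14\sigma(x_1)\sigma(y_1)$. This $W$ is an $m$-level table, and the constant prediction $1/2$ has risk $1/16$.

**Theorem 3.3.** *If $m/\sqrt n\to\infty$, every local model of fixed depth has risk at least $1/16-o(1)$ on the stripe mechanism. If $m=o(\sqrt n)$, then for every mechanism and every $m$-level table $f$, the local model $f(r_u,r_v)$ has error at most $\mathrm{err}(f)+o(1)$ when the columns are correctly aligned.*

Thus, for $\sqrt n\ll m\ll n$, STAGE can fail completely on a dependency that is identical across domains and that another model transfers perfectly.

### 3.3. Transferability in Polynomial Time

**Theorem 3.4.** *For every mechanism and every $m$-level table $f$, semidefinite RECAL satisfies*
$$\mathrm{Risk}\le\mathrm{err}(f)+C\Big(\frac{m}{q\sqrt n}\Big)^{2/3}+C\sqrt{\frac{q^{3k}(\log n)^k\log(nd)}{n}}.$$
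*In particular, let $0<\delta<1/(3k)$, $m\le n^{1/2+1/(3k)-\delta}$ and $d\le n^{O(1)}$. Then $q=\lceil n^{1/(3k)-\delta/2}\rceil$ gives risk at most $\mathrm{err}(f)+o(1)$ in polynomial time.*

The exponent reflects the Brownian scaling of rank errors. To locate quantiles within $1/(q\sqrt n)$, we need $q^2$ blocks per attribute and about $q$ possible shifts per block. This gives about $q^{3k}$ pairs of a group and a shift, and the program succeeds when there are more edges than such pairs. Our final result shows that the exponent is not an artifact of this relaxation.

A model has *degree $T$* if each $M_{uv}$ is a polynomial of degree at most $T$ in $A$. Its coefficients may be arbitrary measurable functions of $X$.

**Theorem 3.5.** *For every $k\ge1$ and $0<\delta<1/6$ there is $\eta>0$ with the following property. For all large $n$, there is a mechanism with uniform $\mu$ whose $W$ is a $\{1/4,3/4\}$-valued table with $m\asymp n^{1/2+1/(3k)+\delta}$ levels, on which every model of degree $n^\eta$ has risk at least $1/16-o(1)$.*

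On the same mechanism, exhaustive RECAL has vanishing risk. Theorem 3.5 is unconditional, but it concerns low-degree polynomials. These are the standard evidence for computational hardness of estimation (Schramm & Wein, 2022), and we do not claim a lower bound against all polynomial-time algorithms.

The proof uses a random table modulated by a Thue–Morse pattern. For two samples with the same ranks, the pattern makes their accidental agreements cancel, leaving a signed overlap of about $n(\sqrt n/m)^{3k/2}$. This falls below $\sqrt n$ exactly at the stated exponent. When $k=1$, nodes that share a level still make the relevant moments large. We cancel their contribution by adding an independent imaginary copy of the signal, which leaves the relevant cumulants unchanged.

## 4. Related Work

**Foundation Models for Graphs.** The closest work is Shen et al. (2025), from which we take the family of domain shifts. Finkelshtein et al. (2025) prove universality under node, feature and label permutations. Eliasof et al. (2026) prove invariance properties of node-covariance operators built from the features. Zhu et al. (2026) bound the change in a fixed model's output between graphon domains. We know of no earlier necessary and sufficient condition, or computational threshold, for prediction under unknown order-preserving encodings.

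**Ranks and Latent Positions.** Hoff et al. (2014) and Segers et al. (2014) show that ranks suffice for efficient estimation of Gaussian copula parameters. Gao et al. (2015) analyze least squares over block assignments, which is the method behind Theorem 3.1(a). Janssen et al. (2026) show that a latent ordering can be estimated faster than the latent positions. In our setting the ordering and the mechanism are available, and the question is how much more the edges reveal. The failure of local algorithms in unlabeled block models is known (Kanade et al., 2016). Theorem 3.3 shows that ranks and global dependency features need not repair it. Our reduction from values to ranks adapts the Ramsey argument of Moran et al. (1985); see also Gravin et al. (2023).

**Convex Relaxations and Low-Degree Polynomials.** Predicting from an unrounded relaxation by bounding its correlation with noise follows Barak & Moitra (2016). It is related to the refutation of random constraint systems (Allen et al., 2015; Chan et al., 2026). Here the predicates are arbitrary and the alphabet grows polynomially, so the dependence on the alphabet size determines the exponent. Our lower bound starts from the cumulant inequality of Schramm & Wein (2022), which Luo & Gao (2024) applied to graphon estimation. Lemma A.5 is a standard cluster-expansion argument (Kotecký & Preiss, 1986; Scott & Sokal, 2005), and the imaginary copy is modeled on Wick ordering.

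## 5. Conclusion and Future Work

Whether a dependency transfers to a new attribute domain is decided by how finely it reads the attributes. Local models stop at $\sqrt n$ levels, and unrestricted models stop at $n$. In between, a polynomial-time algorithm and a low-degree lower bound meet at the exponent $1/2+1/(3k)$. Going beyond $\sqrt n$ requires using the test edges to calibrate the attribute scales.

Our results concern continuous ordered attributes and edge probabilities of order $1/n$. Unordered attributes and GNNs of growing depth remain to be treated. It would also be useful to reach the exponent of Theorem 3.4 with a practical neural architecture, and to support Theorem 3.5 by a reduction from a standard hard problem.

## References

Allen, S. R., O'Donnell, R., and Witmer, D. How to refute a random CSP. *FOCS*, 2015.

Barak, B. and Moitra, A. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.

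Barbour, A. D. and Hall, P. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

Chan, S. O., d'Orsi, T., and Xu, J. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

Eliasof, M., Mantri, K. S. I., Bevilacqua, B., Ribeiro, B., and Schönlieb, C.-B. Bridging input feature spaces towards graph foundation models. arXiv:2605.04834, 2026.

Finkelshtein, B., Ceylan, İ. İ., Bronstein, M., and Levie, R. Equivariance everywhere all at once: A recipe for graph foundation models. arXiv:2506.14291, 2025.

Gao, C., Lu, Y., and Zhou, H. H. Rate-optimal graphon estimation. *Annals of Statistics*, 2015.

Gravin, N., Sun, E., and Tang, Z. G. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. *FOCS*, 2023.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

Hoff, P. D., Niu, X., and Wellner, J. A. Information bounds for Gaussian copulas. *Bernoulli*, 2014.

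Janssen, J., Lin, N., and Smith, A. Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates. arXiv:2605.27172, 2026.

Kanade, V., Mossel, E., and Schramm, T. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.

Kotecký, R. and Preiss, D. Cluster expansion for abstract polymer models. *Comm. Math. Phys.*, 1986.

Luo, Y. and Gao, C. Computational lower bounds for graphon estimation via low-degree polynomials. *Annals of Statistics*, 2024.

Moran, S., Snir, M., and Manber, U. Applications of Ramsey's theorem to decision tree complexity. *JACM*, 1985.

Schramm, T. and Wein, A. S. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 2022.

Scott, A. D. and Sokal, A. D. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.*, 2005.

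Segers, J., van den Akker, R., and Werker, B. J. M. Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Annals of Statistics*, 2014.

Shen, Y., Zhou, J., Bevilacqua, B., Robinson, J., Kanatsoulis, C., Leskovec, J., and Ribeiro, B. Zero-shot generalization of GNNs over distinct attribute domains. *ICML*, 2025.

Tropp, J. A. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

Zhu, J., Chen, Y., Wang, P., He, Y., Li, P., Akella, A., and Wang, Z. When do graph foundation models transfer? A data-centric theory. arXiv:2605.29828, 2026.

## A. Proofs

Inside $\|\cdot\|$, we write $W$ for the array $(W_{uv})$. Unless another alignment is specified, $R$ is the rank matrix of $U$. When $\mu$ is uniform, the columns of $R$ are independent uniform permutations, and they are independent of the order statistics.

### A.1. Reduction to ranks

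**Lemma A.1.** *For every bounded model $M$ and $\epsilon>0$, there is $M'(R,A)$ with $\mathbb E\|M'-W\|^2\le\mathrm{Risk}(M)+\epsilon$. Each function $M'(R,\cdot)$ is an average of functions $M(X,\cdot)$.*

*Proof.* Take $\pi(j)=j$ and set the irrelevant columns to zero. For a set of positive integers $I=\{s_1<\dots<s_{nk}\}$, let $M_I(R,A)$ be the expectation of $M(X,A)$ when
$$X_{vj}=s_{(j-1)n+R_{vj}}+\omega_{vj},$$
with independent $\omega_{vj}$ uniform on $[0,1/2]$. There are finitely many pairs $(R,A)$, and $M$ is bounded. By Ramsey's theorem, for any $\epsilon'>0$ there is an infinite set $\{n_1<n_2<\cdots\}$ on whose $nk$-subsets all the $M_I$ agree entrywise within $\epsilon'$. Let $M'$ be one of them.

Cut $[0,1]$ into $K>2$ equal intervals. On the $i$-th interval put
$$\psi_j(t)=n_{(j-1)K+i}+\omega'_{ji}+t/K,$$
with independent $\omega'_{ji}$ uniform on $[0,1/2]$. This defines a random domain. With probability at least $1-kn^2/K$, no two nodes share an interval in any attribute. Given such $(U,A)$, the law of $X$ is within total variation $2nk/K$ of the law defining one of the above $M_I(R,A)$.

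By Jensen's inequality, the error of $M$ averaged over this random domain is at least $\mathbb E\|M'-W\|^2-O_{n,M}(\epsilon'+1/K)$. That average is at most $\mathrm{Risk}(M)$. Take $\epsilon'$ small and $K$ large. □

### A.2. Basic estimates and training

**Lemma A.2.** *Suppose $\frac1n\sum_v\mathbb E(\tilde U_{vj}-U_{vj})^2\le\beta^2$ for each $j$. Then the expected fraction of nodes for which $\tilde U_v$ and $U_v$ have different levels is at most $C(m\beta)^{2/3}$. Consequently, $F_{uv}=f(\tilde U_u,\tilde U_v)$ satisfies $\mathbb E\|F-W\|^2\le\mathrm{err}(f)+C(m\beta)^{2/3}$.*

*Proof.* A level can be wrong only if $U_{vj}$ is within $t$ of a level boundary or $|\tilde U_{vj}-U_{vj}|>t$. On average over $v$, this has probability at most $2mt+\beta^2/t^2$. Take $t=(\beta^2/m)^{1/3}$. A pair containing a node with a wrong level has loss at most one. □

Uniform order statistics have means $i/(n+1)$ and variances at most $1/n$. So the lemma applies to $\tilde U=r$ with $\beta=n^{-1/2}$.

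Next put $\zeta=A/\lambda-W$. Given $(U,X)$, its entries are independent and centered, and their variances and absolute values are at most $1/\lambda$.

**Lemma A.3.** *Let $\hat F$ be the output of RECAL, and let $F^*$ be a candidate determined by $(U,X)$. Then*
$$\mathbb E\|\hat F-W\|^2\le\mathbb E\|F^*-W\|^2+2\,\mathbb E\max_{F\text{ candidate}}\langle\zeta,F\rangle .$$

*Proof.* Expanding $\|\hat F-A/\lambda\|^2\le\|F^*-A/\lambda\|^2$ gives $\|\hat F-W\|^2\le\|F^*-W\|^2+2\langle\zeta,\hat F-F^*\rangle$. We have $\mathbb E\langle\zeta,F^*\rangle=0$, and a linear function has the same maximum on a set and on its convex hull. □

We will use the matrix Bernstein inequality (Tropp, 2015). For independent centered symmetric $N\times N$ matrices $Z_i$ with $\|Z_i\|_{\rm op}\le K$ and $\|\sum_i\mathbb EZ_i^2\|_{\rm op}\le V$,
$$\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}\le\sqrt{2V\log(2N)}+\tfrac13K\log(2N).\tag{1}$$

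*Proof of Proposition 2.4.* Assign levels to the source nodes using their normalized ranks. For each ordered pair of level vectors, let $\hat b$ be the product of their empirical frequencies. Let $\hat a$ be the number of ordered adjacent pairs with these level vectors, divided by $ND$. Put $f=\min(1,\hat a/\hat b)$, with $0/0=0$. Let $b$ and $a$ be the corresponding masses under $\mu\otimes\mu$ and $W\,d(\mu\otimes\mu)$.

With the true levels, each entry of $\hat a$ and $\hat b$ would have variance $O(b/N)$, and the total bias would be $O(1/N)$. By Cauchy–Schwarz, the expected $\ell_1$ errors would be $O(m^k/\sqrt N)=o(1)$. By Lemma A.2, the expected number of nodes with a wrong level is $o(N)$. These nodes are determined by $U$, so they meet $o(N)$ edges in expectation. The actual $\ell_1$ errors are therefore $o(1)$ as well. Finally,
$$\mathrm{err}(f)-\varepsilon_m=\sum_{b>0} b\,(f-a/b)^2\le\sum|fb-a|\le\sum\big(|\hat a-a|+2|\hat b-b|\big).\qquad\square$$

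### A.3. The statistical threshold

*Proof of Theorem 3.1.* **(a)** Under the true alignment, the true level is a nondecreasing function of the rank. So $F^*_{uv}=f(U_u,U_v)$ is a candidate. There are at most $N=d^k(2en/m)^{km}$ candidates. Applying (1) to the diagonal matrix with entries $\langle\zeta,F\rangle$ gives
$$\mathbb E\max_F\langle\zeta,F\rangle\le C(\sqrt x+x),\qquad x=\log(2N)/n.$$
The risk is at most one, so we may assume $x\le1$. Lemma A.3 gives the claim.

**(b)** Clipping to $[0,1]$ does not increase the risk. By Lemma A.1, it suffices to consider a model $M(R,A)$. With addition modulo one, define
$$\Omega=\mathbb E_z\iint\big(W(x+z,y)-W(x,y)\big)^2\,dx\,dy,\qquad z\sim\mathrm{Unif}[-1/n,1/n]^k .$$
We first show that every pair, say $\{1,2\}$, satisfies
$$\mathbb E(M_{12}-W_{12})^2\ge c\,\Omega-C/n.\tag{2}$$

Condition on $U_2,\dots,U_n$ and on all edges not meeting node 1. The coordinates of these nodes cut the cube into boxes, and $R$ depends on $U_1$ only through its box $B$. Whatever $U_1$ is, node 1 is isolated with probability at least $(1-\lambda)^n\ge e^{-2D}$. On that event, $M_{12}$ is constant on each box. Using the lower bound on the density,
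$$\mathbb E(M_{12}-W_{12})^2\ge c\,\mathbb E\sum_B\frac1{|B|}\int_B\int_B\big(W(x,U_2)-W(x',U_2)\big)^2dx\,dx'.$$

Fix $x,x'$ with $|x-x'|_\infty\le1/n$. Fix $U_2=y$ such that no $y_j$ lies between $x_j$ and $x'_j$. The other nodes leave $x$ and $x'$ in the same box with probability at least $(1-k/n)^n\ge e^{-2k}$. The box of $x$ has a side longer than $2K/n$ with probability at most $2k(1-K/n)^{n-2}$, which is below $e^{-2k}/2$ for a large constant $K$.

The triple $(x,x',y)$ therefore receives expected weight at least $cn^k$. The triples in the definition of $\Omega$ that wrap around, or in which some $y_j$ lies between $x_j$ and $x_j'$, have probability $O(1/n)$. This proves (2).

Now expand $W$ in a Fourier series on the torus. Since $\mathbb E_z|e^{2\pi i\nu\cdot z}-1|^2\ge c\min(1,|\nu|^2/n^2)$ and $W$ is symmetric,
$$\sum_{\nu,\nu'}|\hat W(\nu,\nu')|^2\min\Big(1,\frac{|\nu|^2+|\nu'|^2}{n^2}\Big)\le C\Omega.$$
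Splitting at frequency $n$ gives $W=W'+W''$ with $\|\nabla W'\|_{L^2}^2\le Cn^2\Omega$ and $\|W''\|_{L^2}^2\le C\Omega$.

Let $f$ be the table obtained by averaging $W$ over the grid cubes of side $1/m$. The Poincaré inequality on each cube gives $\|W-f\|_{L^2}^2\le C(n/m)^2\Omega$. The upper bound on the density and (2) now give (b).

For the last statement, sufficiency follows from (a). For necessity, apply (b) with $m_n=\lceil n(\mathrm{Risk}(M)+1/n)^{1/4}\rceil$. □

For the stripe mechanism with $m\le n$, we have $\Omega\ge cm/n-C/n$. So (2) also gives the failure at $m\asymp n$ stated in Section 1.

### A.4. Local models

*Proof of Theorem 3.3.* The second claim is Lemma A.2 with $\tilde U=r$. For the first, clip the model to $[0,1]$ and consider any pair, say $\{1,2\}$. Put $\sigma_v=\sigma(U_{v1})$, $H=H_{12}$ and $T=M_{12}-1/2$. Then
$$\mathbb E(M_{12}-W_{12})^2\ge\tfrac1{16}-\tfrac12\mathbb E[T\sigma_1\sigma_2].$$
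We show that the last expectation tends to zero, uniformly over local models.

Call $(R,H)$ *good* if the following hold:

- $H$ is a forest on at most $K$ nodes, with nodes 1 and 2 in different components.
- In each attribute, the ranks of the nodes of $H$ are at least $n/K$ away from one another and from $0$ and $n+1$.

The graph can be coupled as a subgraph of an Erdős–Rényi graph $G(n,\lambda)$ that is independent of $U$. Hence, for any $\epsilon>0$, a large constant $K$ makes $(R,H)$ good with probability at least $1-\epsilon$ for large $n$.

Call $U$ *regular* if every axis-parallel box $B$ contains $n|B|+O(n^{0.6})$ nodes and has $|\sum_{U_v\in B}\sigma_v|\le n^{0.6}$. Since $|\int_B\sigma(x_1)\,dx|\le1/m$, the Vapnik–Chervonenkis inequality shows that $U$ is regular with probability $1-o(1)$.

Let $\mathbb Q$ be the law under which the graph is $G(n,\lambda/2)$, independent of $U$. Fix a regular $U$ and a value $H_0$ such that $(R,H_0)$ is good. Let $I$ be the set of nodes of $H_0$ within distance $L$ of $\{1,2\}$. The event $H=H_0$ specifies exactly the pairs that meet $I$. Its non-edges contribute a factor $\exp(O(\lambda n^{0.6}+\lambda^2n))$ to the likelihood ratio, so
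$$\frac{\mathbb P(H=H_0\mid U)}{\mathbb Q(H=H_0)}=(1+o(1))\prod_{uv\in H_0}\big(1+\tfrac12\sigma_u\sigma_v\big).$$

Each of the boundedly many boxes contains $\Theta(n)$ nodes. Given $(U,H)$, the counts of edges avoiding $I$ are independent sums of independent Bernoulli variables. Their means under $\mathbb P$ and $\mathbb Q$ are $\Theta(n)$ and differ by $O(\lambda n^{1.2})=o(\sqrt n)$. Each sum is within total variation $\lambda$ of the Poisson law with the same mean (Barbour & Hall, 1984). So the two conditional laws of the counts are within total variation $o(1)$. It follows that, up to $\epsilon+o(1)$, the expectation $\mathbb E[T\sigma_1\sigma_2]$ equals
$$\mathbb E_{\mathbb Q}\Big[T\,\mathbf 1_{\rm good}\ \sigma_1\sigma_2\prod_{uv\in H}\big(1+\tfrac12\sigma_u\sigma_v\big)\Big].$$

Expand the product. Every monomial has odd total degree on the component of node 1, so it reduces to $\prod_{v\in V'}\sigma_v$ for a nonempty set $V'$. Under $\mathbb Q$ the graph is independent of $U$. It therefore suffices to show that $\mathbb E[\prod_{v\in V'}\sigma_v\mid R]=o(1)$ when the ranks in $V'$ are separated as above.

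Pick $v\in V'$ and condition also on $U_{u1}$ for the other $u\in V'$. Then $U_{v1}$ is a Beta variable with both parameters at least $n/K$, rescaled to an interval. With probability $1-o(1)$, that interval has length at least $1/(2K)$. In this case the density $p$ of $U_{v1}$ is unimodal with maximum $O(\sqrt n)$. Since $\sigma(t+1/m)=-\sigma(t)$,
$$\Big|\int\sigma p\Big|\le\tfrac12\|p-p(\cdot+1/m)\|_1\le\frac{\max p}{m}=o(1).$$
Letting $\epsilon\to0$ completes the proof. □

### A.5. The semidefinite program

*Proof of Theorem 3.4.* We bound the two terms in Lemma A.3.

**A good candidate.** Use the true alignment and put $\beta=1/(q\sqrt n)$. Let $\Delta_j(i)$ be the $i$-th order statistic of column $j$ of $U$, minus $i/(n+1)$. For $i,i'$ in the same block, the variance formula for the Beta distribution gives
$$\mathbb E(\Delta_j(i)-\Delta_j(i'))^2\le|i-i'|/n^2\le\beta^2 .$$
Also, $|\Delta_j(i)|\le(\log n)/\sqrt n$ except with probability $O(n^{-2})=O(\beta^2)$.

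For each column and block, choose the allowed shift nearest to $\Delta_j$ at the first rank of the block. This assigns a shift $s_a\in S$ to each group, and $\tilde U_v=r_v+s_{a(v)}$ satisfies Lemma A.2 with $C\beta$. If $y$ is the indicator vector of the pairs $(a,s_a)$, then $Y=yy^\top$ is feasible. Its candidate has expected error at most $\mathrm{err}(f)+C(m\beta)^{2/3}$.

**Correlation with the noise.** Condition on $(U,X)$ and fix any alignment. Put $Q=|S|\le C(q\log n)^k$. There are at most $G=2q^{2k}$ groups, and $Gw\le4n$. Writing $E_{aa'}$ for matrix units, we have
$$\binom n2\langle\zeta,F(Y)\rangle=\tfrac12\operatorname{tr}(Y\Phi),\qquad\Phi=\sum_{u\ne v}\zeta_{uv}\,E_{a(u)a(v)}\otimes B_{uv}.$$

Bounding $\|\Phi\|_{\rm op}$ directly would lose a factor $\sqrt Q$. We first rescale by the block-diagonal matrix $\Gamma$ with blocks
$$\Gamma_a=I+\frac1{wnQ}\sum_{u:\,a(u)=a}\ \sum_{v\ne u}B_{uv}B_{uv}^\top .$$
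The diagonal entries of $\Gamma_a$ are at most 2. Each $Y_{aa}$ is diagonal with trace one, so $\operatorname{tr}(Y\Gamma)\le2G$. Since $Y\succeq0$,
$$\operatorname{tr}(Y\Phi)\le2G\,\|\Gamma^{-1/2}\Phi\,\Gamma^{-1/2}\|_{\rm op}.$$

Put $T_{uv}=\Gamma^{-1/2}(E_{a(u)a(v)}\otimes B_{uv})\Gamma^{-1/2}$, so that $T_{vu}=T_{uv}^\top$. From $\Gamma\succeq I$ and the definition of $\Gamma_a$,
$$\|T_{uv}\|_{\rm op}\le Q,\qquad\sum_{u<v}(T_{uv}+T_{vu})^2\preceq2\sum_{u\ne v}T_{uv}T_{uv}^\top\preceq2wnQ\,I .$$

Apply (1) to the direct sum of the matrices $\sum_{u<v}\zeta_{uv}(T_{uv}+T_{vu})$ over the at most $d^k$ alignments. With $\ell=\log(nd)$, we obtain
$$\mathbb E\max_F\langle\zeta,F\rangle\le\frac{CG}{n^2}\Big(\sqrt{\frac{wnQ\ell}{\lambda}}+\frac{Q\ell}{\lambda}\Big)\le C(\sqrt x+x),\qquad x=\frac{GQ\ell}{n}.$$
We may again assume $x\le1$, and the theorem follows. □

### A.6. The hard mechanism and two samples with the same ranks

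Let $m$ be the least power of two that is at least $n^{1/2+1/(3k)+\delta}$. Put
$$b=m/\sqrt n\ge n^{1/(3k)+\delta},\qquad\theta=\delta/20,\qquad J=\lceil3/\theta\rceil,\qquad g=\lceil n^\theta\max(1,n/m^k)\rceil .$$
For large $n$ we have $m\le n$ and $g\le n^{1/6}$.

Cut $(0,\infty)$ into *cells* of length $2^J/m$, each made of $2^J$ intervals of length $1/m$. On the $i$-th interval of each cell, $0\le i<2^J$, let $h$ equal $-1$ raised to the number of ones in the binary expansion of $i$. For $x\in(0,1]^k$, let $\mathsf c(x)$ be its tuple of cells, which we also call a cell, and let $h(x)=\prod_jh(x_j)$.

Let $\xi$ be a symmetric array of independent uniform signs, one for each unordered pair of cells, with repetition allowed. The hard mechanism has uniform $\mu$ and
$$W(x,y)=\tfrac12+\tfrac14\,h(x)h(y)\,\xi_{\mathsf c(x),\mathsf c(y)}.\tag{3}$$

Let $U,U'$ be uniform samples that are conditionally independent given a common rank matrix $R$. Define
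$$z_v=h(U_v)h(U'_v)\mathbf 1\{\mathsf c(U_v)=\mathsf c(U'_v)\},\qquad K_{uv}=h(U_u)h(U_v)\mathbf 1\{\mathsf c(U_u)=\mathsf c(U_v)\},$$
and define $K'$ from $U'$ in the same way. An event holds *overwhelmingly* if its probability is at least $1-\exp(-n^c)$ for large $n$, for some $c=c(k,\delta)>0$.

**Lemma A.4.** *There is a deterministic number $\Theta$ such that, overwhelmingly:*

1. *no cell contains more than $g$ points of $U$, or more than $g$ points of $U'$;*
2. *$g\sum_v|z_v|\le n^{1-\delta/2}$ and $(\sum_vz_v)^2\le n^{1-\delta/2}$;*
3. *$|(\operatorname{tr}KK')^2-\Theta|\le n^{2-\delta/2}$.*

*Proof.* The mean occupancy of a cell is $O(gn^{-\theta})$, so part 1 follows from the Chernoff bound.

**Passing to random walks.** Let $S_i$ be a random walk with exponential steps of mean $1/n$. On $\{0<t_1<\dots<t_n<1\}$, the density of $(S_1,\dots,S_n)$ is at least $n^ne^{-n}$. The density of the uniform order statistics is $n!\le e\sqrt n\,n^ne^{-n}$. So an event that holds overwhelmingly for two independent walks $S,S'$ also holds overwhelmingly for the order statistics of one column of $U$ and $U'$. Let $\mathcal F_i$ be the history of both walks up to step $i$.

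Put $l=\lceil n^{1+\theta}/b^2\rceil$ and $\Lambda=Jl$. A sum of $i$ steps has a unimodal density with maximum $O(n/\sqrt i)$. Let $p$ be this density for $i=l$, and let $T_a$ denote translation by $a$. Then
$$\|p-T_ap\|_1\le2|a|\max p\le Cn^{-\theta/2}\qquad\text{for }|a|\le2^J/m.\tag{4}$$

**One column.** Let $z(i)=h(S_i)h(S'_i)\mathbf 1\{S_i,S'_i\text{ share a cell}\}$. The restriction of $h$ to a cell equals $\prod_{j=0}^{J-1}(I-T_{2^j/m})$ applied to the indicator of the first interval of that cell. The increment over $\Lambda$ steps has density $p^{*J}$. Condition on $S'$ and move one difference operator onto each factor of this convolution. By (4),
$$|\mathbb E[z(i+\Lambda)\mid\mathcal F_i]|\le(Cn^{-\theta/2})^J\le1/n.\tag{5}$$
The density bound also gives $\mathbb P(z(i+t\Lambda)\ne0\mid\mathcal F_i)\le t^{-1/2}$ for integers $t\ge1$.

Consider one residue class modulo $\Lambda$ in $[n]$. It has at most $b^2$ terms. Let $N$ be the number of its nonzero terms, and let $\Sigma$ be their sum. After any stopping time in the class, the expected number of further nonzero terms is at most $2b$. So there are at least $4b$ of them with conditional probability at most $1/2$. Iterating shows that $N\le n^\theta b$ overwhelmingly.

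Since $e^{t-t^2}\le1+t$ for $|t|\le1/2$, inequality (5) gives
$$\mathbb E\exp(\pm\Sigma/\sqrt b-N/b)\le\tfrac32(1+1/n)^n\le5.$$
Hence $|\Sigma|\le2n^\theta\sqrt b$ overwhelmingly. Summing over the $\Lambda$ classes,
$$\sum_{i\le n}|z(i)|\le n^{1+3\theta}b^{-1},\qquad\Big|\sum_{i\le n}z(i)\Big|\le n^{1+3\theta}b^{-3/2}.\tag{6}$$

**Part 2.** Condition on order statistics that satisfy (6) in each column. Write $z^{(j)}$ for the sequence of column $j$ and $\bar z_j$ for its mean. Then $z_v=\prod_jz^{(j)}(R_{vj})$. The first inequality follows from (6), because $g/b\le2n^{\theta-\delta}$ for every $k$.

Let $V_j=\sum_v\prod_{i\le j}z^{(i)}(R_{vi})$. Given the first $j-1\ge1$ columns of $R$, the variable $V_j$ is a difference of two sums. Each is a sum of at most $n^{1+3\theta}/b$ values sampled without replacement from $z^{(j)}$. Hoeffding's inequality holds for such samples (Hoeffding, 1963), so overwhelmingly
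$$|V_j-\bar z_jV_{j-1}|\le n^\theta(n^{1+3\theta}/b)^{1/2}.$$
Therefore
$$\Big|\sum_vz_v\Big|\le n^{1+3k\theta}b^{-3k/2}+k\,n^{1/2+5\theta/2}b^{-1/2}=O(n^{1/2-3\delta/8}).$$

**Part 3 for $k\ge2$.** Expose the points of $U$ one at a time. Each lands in an occupied cell with probability at most $Cn/m^2=C/b^2$. So overwhelmingly at most $n^{1+\theta}/b^2$ points share a cell with another. With part 1, this gives $\operatorname{tr}KK'=n+O(n^{1+2\theta-2\delta})$. Take $\Theta=n^2$.

**Part 3 for $k=1$.** Index the nodes by rank, and put $\varphi(i)=\sum_{i<j\le i+g}K_{ij}K'_{ij}$. Under part 1,
$$\operatorname{tr}KK'=n+2\sum_{i\le n-g}\varphi(i)+O(g^2).$$
For the walks, $\varphi(i)$ is a fixed function of $(S_i,S'_i)$ modulo the cell length and of the next $g\le\Lambda$ steps. It is bounded by $g$.

Averaging (4) over $a$ shows that $p$, reduced modulo the cell length, is within $Cn^{-\theta/2}$ of uniform in $L^1$. Such distances are submultiplicative under convolution, so the reduction of $p^{*J}$ is within $1/n$ of uniform. Hence, for a deterministic $\bar\varphi$ with $|\bar\varphi|\le g$,
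$$\mathbb E[\varphi(i+2\Lambda)\mid\mathcal F_{i+\Lambda}]=\bar\varphi+O(g/n).$$

On each residue class modulo $2\Lambda$, Azuma's inequality bounds $|\sum(\varphi(i)-\bar\varphi)|$ by $Cn^\theta bg$ overwhelmingly. So $\operatorname{tr}KK'$ is within $O(n^{1+2\theta}g/b)$ of the number $n+2(n-g)\bar\varphi$, and both are $O(ng)$. Let $\Theta$ be the square of that number. Then
$$|(\operatorname{tr}KK')^2-\Theta|=O(n^{2+2\theta}g^2/b)=O(n^{3+4\theta}/b^3)=O(n^{2+4\theta-3\delta}).\qquad\square$$

### A.7. A zero-free disk

A *dependency graph* for a family of random variables is a graph on the family such that any two disjoint subfamilies with no edge between them are independent.

**Lemma A.5.** *Let $y_1,\dots,y_N$ be complex random variables with $|y_i|\le2$. Suppose they have a dependency graph whose closed neighborhoods have size at most $\Delta$. Put $Z_S(t)=\mathbb E\prod_{i\in S}(1+ty_i)$. For complex $|t|\le1/(32\Delta)$, every $Z_S(t)$ is nonzero, and*
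$$|Z_{S\cup\{i\}}(t)/Z_S(t)-1|\le8|t|\qquad(i\notin S).\tag{7}$$
*For $|t|\le1/(64\Delta)$ and $Y=\sum_{i\in S}y_i$,*
$$\log Z_S(t)=t\,\mathbb EY+\frac{t^2}2\Big(\mathbb EY^2-(\mathbb EY)^2-\sum_{i\in S}\mathbb Ey_i^2\Big)+O(N\Delta^2|t|^3).\tag{8}$$

*Proof.* We use induction on $|S|$. Expand the product, and group the terms containing $i$ by the connected component $\gamma$ of $i$. Writing $N[\gamma]$ for the closed neighborhood of $\gamma$,
$$Z_{S\cup\{i\}}-Z_S=\sum_\gamma t^{|\gamma|}\,\mathbb E\Big[\prod_{j\in\gamma}y_j\Big]Z_{S\setminus N[\gamma]}.$$
By induction, $|Z_{S\setminus N[\gamma]}/Z_S|\le(1-8|t|)^{-\Delta|\gamma|}\le2^{|\gamma|}$. At most $(e\Delta)^{s-1}$ connected sets of size $s$ contain $i$. So the left side of (7) is at most $\sum_{s\ge1}(e\Delta)^{s-1}(4|t|)^s\le8|t|$.

Telescoping (7) gives $|\log Z_S|\le N/(2\Delta)$ on the larger disk. Cauchy's estimate then bounds the Taylor remainder in (8). The first two coefficients follow by direct expansion. □

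### A.8. The low-degree lower bound

We use the following result of Schramm & Wein (2022, Sections 2.3 and 2.5). Let $P$ be a random vector with entries in $[p_0,p_1]\subset(0,1)$, and let $x$ be a function of $P$. Given $P$, let the $A_e$ be independent Bernoulli variables with means $P_e$. Then every polynomial $F$ of degree at most $T$ satisfies
$$\mathbb E(F(A)-x)^2\ge\mathbb Ex^2-\sum_{|\alpha|\le T}\frac{\kappa(x,(P_e)_{e\in\alpha})^2}{(p_0(1-p_1))^{|\alpha|}},\tag{9}$$
where $\alpha$ ranges over sets of coordinates and $\kappa$ is the joint cumulant.

*Proof of Theorem 3.5.* We show that (3) has the stated property for some $\xi$.

**Step 1: Reduction to cumulants.** Given $U$, every graph has probability at least some $p_n>0$. If $\max_A|M_{uv}(X,A)|>1+p_n^{-1/2}$, the conditional loss on that pair is at least one, so we may replace $M_{uv}(X,\cdot)$ by zero. This makes the model bounded without raising its risk or its degree. By Lemma A.1, we may then assume that its coefficients depend only on $R$.

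Write $W_e=\frac12+\frac14\sigma_e$ for each pair $e$, and put $e_0=\{1,2\}$. Condition on $(R,\xi)$. Apply (9) with $p_0=\lambda/4$ and $p_1=3\lambda/4$. Every polynomial $F$ of degree at most $n^\eta$ then satisfies
$$\mathbb E[(F-\sigma_{e_0})^2\mid R,\xi]\ge1-\mathcal C,\qquad\mathcal C=\sum_{|\alpha|\le n^\eta}\lambda^{|\alpha|}\kappa(\sigma_{e_0},(\sigma_e)_{e\in\alpha})^2,$$
where the cumulants are conditional on $(R,\xi)$.

It suffices to prove that $\mathcal C\to0$ in probability. Indeed, some $\xi$ then has $\mathbb E_R(1-\mathcal C)_+\ge1-o(1)$. For this $\xi$, exchangeability of the nodes gives the same bound for every pair. Taking $F=4M_{e}-2$ yields risk at least $1/16-o(1)$.

**Step 2: The imaginary copy.** Let $U^1=U,U^2,U^3,U^4$ be conditionally independent samples with ranks $R$. Let $\xi^1=\xi^2=\xi$, and let $\xi^3,\xi^4$ be fresh independent sign arrays. Define $\sigma^a_e$ from $(U^a,\xi^a)$ as in (3). With $\mathrm i=\sqrt{-1}$, put
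$$\tau_e=\sigma^1_e+\mathrm i\sigma^3_e,\qquad\tau'_e=\sigma^2_e+\mathrm i\sigma^4_e.$$
Given $(R,\xi)$, the families $\sigma^1$ and $\sigma^3$ are independent. Cumulants are multilinear and vanish when they mix independent families. Hence
$$\kappa(\sigma_{e_0},(\sigma_e)_{e\in\alpha})=\kappa(\sigma_{e_0},(\tau_e)_{e\in\alpha}).\tag{10}$$

Write $\tau^\alpha=\prod_{e\in\alpha}\tau_e$, and define
$$a_s=\lambda^s\sum_{|\alpha|=s}\mathbb E[\tau^\alpha\mid R,\xi]^2,\qquad a'_s=\lambda^s\sum_{|\alpha|=s}\mathbb E[\sigma_{e_0}\tau^\alpha\mid R,\xi]^2 .$$
These conditional moments are real, since negating $\xi^3$ conjugates $\tau$. So $a_s,a'_s\ge0$.

Let $\mathbb E_\xi$ denote expectation over the three sign arrays, with the four samples fixed. Put $y_e=\tau_e\tau'_e$, $y_*=\sigma^1_{e_0}\sigma^2_{e_0}$, and
$$Z(t)=\mathbb E_\xi\prod_e(1+ty_e),\qquad Z_*(t)=\mathbb E_\xi\Big[y_*\prod_e(1+ty_e)\Big].$$
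Given $(R,\xi)$, the pair $(\sigma^2,\tau')$ is an independent copy of $(\sigma^1,\tau)$. Writing $[t^s]$ for a coefficient, we get
$$\mathbb Ea_s=\lambda^s\,\mathbb E[t^s]Z,\qquad\mathbb Ea'_s=\lambda^s\,\mathbb E[t^s]Z_*.\tag{11}$$

**Step 3: The first two coefficients of $\log Z$.** Assume that Lemma A.4 holds for every two of the four samples. Means and variances in this step are under $\mathbb E_\xi$. Put $Y^{aa'}=\sum_e\sigma^a_e\sigma^{a'}_e$, so that
$$Y=\sum_ey_e=Y^{12}+\mathrm iY^{14}+\mathrm iY^{23}-Y^{34}.$$
The four terms have different parities under negating $\xi^3$ and $\xi^4$. So they are uncorrelated, and the last three are centered. Thus
$$\mathbb E_\xi Y^2-(\mathbb E_\xi Y)^2=\operatorname{Var}Y^{12}-\operatorname{Var}Y^{14}-\operatorname{Var}Y^{23}+\operatorname{Var}Y^{34}.\tag{12}$$
Also $y_e^2=-4\sigma^1_e\sigma^2_e\sigma^3_e\sigma^4_e$ has mean zero.

Write $\mathsf c^a_v=\mathsf c(U^a_v)$, and let $\mathsf c^a_e$ be the unordered pair of cells of $e$. We will use the following fact:
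$$\mathsf c^1_u=\mathsf c^2_v\ \text{ and }\ \mathsf c^2_u=\mathsf c^1_v\quad\Longrightarrow\quad\text{all four cells coincide.}\tag{13}$$
To see this, take any coordinate and suppose $u$ has the smaller rank in it. In that coordinate, $\mathsf c^1_u\le\mathsf c^1_v=\mathsf c^2_u\le\mathsf c^2_v=\mathsf c^1_u$.

Define $z$ from $U^1,U^2$. By (13), $\mathsf c^1_{\{u,v\}}=\mathsf c^2_{\{u,v\}}$ exactly when $z_uz_v\ne0$. So Lemma A.4(2) gives
$$\mathbb E_\xi Y=\sum_{u<v}z_uz_v=O(n^{1-\delta/2}).\tag{14}$$

Next put $Q^{aa'}=\sum_{e,e'}\mathbb E_\xi[\sigma^a_e\sigma^a_{e'}]\,\mathbb E_\xi[\sigma^{a'}_e\sigma^{a'}_{e'}]$, and let $K^a$ be the matrix $K$ of sample $a$. For $e=\{u,v\}$ and $e'=\{u',v'\}$,
$$\mathbb E_\xi[\sigma^a_e\sigma^a_{e'}]=K^a_{uu'}K^a_{vv'}+K^a_{uv'}K^a_{vu'},$$
unless all four nodes share a cell. Substitute this into $Q^{aa'}$. The products that use the same matching of $e$ to $e'$ in both factors give $\frac12(\operatorname{tr}K^aK^{a'})^2$, apart from the missing terms with $u=v$ or $u'=v'$. In those terms, in the products that use different matchings, and in the exceptional case, the nodes are connected through shared cells. There are $O(ng^3)=O(n^{3/2})$ such tuples. By Lemma A.4(3),
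$$Q^{aa'}=\Theta/2+O(n^{2-\delta/2}).$$

When the two sign arrays are independent, $\operatorname{Var}Y^{aa'}=Q^{aa'}$. For the shared array, we use the identity
$$\operatorname{Cov}(\xi_p\xi_q,\xi_r\xi_s)=\mathbf 1_{p=r,\,q=s}+\mathbf 1_{p=s,\,q=r}-2\cdot\mathbf 1_{p=q=r=s}.$$
It shows that $|\operatorname{Var}Y^{12}-Q^{12}|$ is at most the number of $(e,e')$ with $\mathsf c^1_e=\mathsf c^2_{e'}$ and $\mathsf c^2_e=\mathsf c^1_{e'}$.

Each of these two equalities comes from a matching of $e$ to $e'$. If the matchings agree, (13) bounds the count by $(g\sum_v|z_v|)^2\le n^{2-\delta}$. If they differ, the nodes are again connected through shared cells, and the count is $O(ng^3)$.

All four variances in (12) therefore equal $\Theta/2+O(n^{2-\delta/2})$. Their main terms cancel, leaving
$$\mathbb E_\xi Y^2-(\mathbb E_\xi Y)^2=O(n^{2-\delta/2}).\tag{15}$$

**Step 4: All moments.** Join two of the variables $y_e,y_*$ when they use a common entry of a sign array. By Lemma A.4(1), this is a dependency graph with $\Delta=7g^2\le7n^{1/3}$. On the circle $|t|=\lambda n^{\delta/5}$, equations (8), (14) and (15) give
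$$|\log Z(t)|\le C\big(n^{-3\delta/10}+n^{-\delta/10}+n^{3\delta/5-1/3}\big)=o(1).$$
So $|Z|\le2$ on this circle. Applying (7) to the extra variable $y_*$ gives $|Z_*|\le16$ there. By Cauchy's estimate, the coefficients of $t^s$ in $Z$ and $Z_*$ have absolute value at most $16(\lambda n^{\delta/5})^{-s}$.

When the conclusions of Lemma A.4 fail, these coefficients are still at most $n^{2s}$, and this has probability at most $\exp(-n^c)$. Fix $0<\eta<\min(c,\delta/50)$. By (11),
$$\mathbb Ea_s,\ \mathbb Ea'_s\le17\,n^{-\delta s/5}\qquad(1\le s\le n^\eta).$$
Put $\rho=n^{-\delta/10}$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $a_s,a'_s\le\rho^s$ for all these $s$. Moreover, $a'_0\le1$, and $\mathbb Ea'_0=\mathbb E[z_1z_2]\le\frac1n\mathbb E\sum_v|z_v|=o(1)$.

**Step 5: From moments to cumulants.** Work on the event just described, and fix $1\le s\le n^\eta$. The cumulant $\kappa(\sigma_{e_0},\tau_{e_1},\dots,\tau_{e_s})$ is a sum over the partitions $\mathcal P$ of $\{0,\dots,s\}$. Each term is $\pm(|\mathcal P|-1)!$ times the product of the moments of the blocks. The absolute values of these coefficients sum to at most $(s+1)^{s+1}$.

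Fix a partition. Suppose the block of $0$ has $s_0$ other elements, and the remaining blocks have sizes $s_1,s_2,\dots$. Square its product of moments, multiply by $\lambda^s$, and sum over ordered tuples of distinct pairs $e_1,\dots,e_s$. Dropping distinctness between different blocks bounds the result by
$$s_0!\,a'_{s_0}\prod_{j\ge1}s_j!\,a_{s_j}\le s!\,\rho^s.$$

Now apply the triangle inequality in $\ell_2$, divide by $s!$ to pass from tuples to sets, and use (10). This gives
$$\mathcal C\le a'_0+\sum_{1\le s\le n^\eta}(s+1)^{2s+2}\rho^s\le a'_0+\sum_{s\ge1}(16n^{4\eta}\rho)^s=a'_0+o(1).$$
So $\mathcal C\to0$ in probability, as Step 1 required. □
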